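\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsthm,amsmath}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}[section]

\def\CI{\mathrm{CI}}
\def\BCI{\mathrm{BCI}}
\def\CO{\mathrm{CO}}
\def\SK{\mathrm{SK}}
\def\cB{\mathcal{B}}
\def\cF{\mathcal{F}}
\def\cM{\mathcal{M}}
\def\cP{\mathcal{P}}
\def\cR{\mathcal{R}}
\def\cS{\mathcal{S}}
\def\cX{\mathcal{X}}
\def\bF{\mathbf{F}}
\def\bI{\mathbf{I}}
\def\bJ{\mathbf{J}}
\def\bK{\mathbf{K}}
\def\bL{\mathbf{L}}
\def\bU{\mathbf{U}}

\title{An Exact Multi-Letter Characterization of the Communication Complexity of Multiterminal Secret Key Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The communication complexity of a finite multiterminal source is the least rate of public communication with which a secret key of maximal rate can be generated. Mukherjee and Kashyap bounded it from below by the interactive common information minus the key capacity, and their bound is known to be loose in general. We add a balance condition to the interactive common information and show that the resulting multi-letter bound is exact for every source when the number of transmissions is unrestricted. It is also exact in the limit of a large fixed number of transmissions if a unique partition attains the capacity. For unrestricted transmissions, we further show that private randomization does not help, and that the original bound is tight for exchangeable sources and for Markov trees whose edges carry equal mutual information. For these trees the formula reduces to protocols on one source symbol. Finally, we derive a computable lower bound. It is exact on a family of three-terminal sources for which the bounds of Mukherjee--Kashyap and of Chan are off by an unbounded factor.
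\end{abstract}

\section{Introduction}\label{sec:intro}

In the source model of Csisz\'ar and Narayan \cite{CN04}, $m$ terminals observe correlated memoryless sequences. They talk over a public channel in order to agree on a secret key (SK) about which the conversation reveals almost nothing. The largest possible key rate is a multivariate mutual information $\bI(X_\cM)$ \cite{CN04,CZ10}. It can be reached by letting every terminal learn all the observations, but this often takes more communication than is needed. Csisz\'ar and Narayan asked for the least rate of communication that yields a key of maximal rate. This rate is the \emph{communication complexity} $R_\SK$.

For two terminals, Tyagi \cite[Theorem~3]{Tyagi13} answered the question by a multi-letter formula involving the \emph{interactive common information} $\CI$, and Liu, Cuff and Verd\'u \cite{LCV17} characterized the whole rate region. Mukherjee and Kashyap \cite[Theorem~2]{MK14} (see also \cite{MKS16}) extended one half of Tyagi's formula to $m$ terminals:
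\begin{equation}
R_\SK\ge R_\CI\ge \CI(X_\cM)-\bI(X_\cM), \label{eq:MK}
\end{equation}
where $R_\CI$ is the least rate of communication that produces an interactive common information. They asked whether there is a matching upper bound, and $\CI(X_\cM)-\bI(X_\cM)$ was later shown to be loose in general \cite{MCKZ16}. Single-letter lower bounds followed \cite{CMKZ18,Chan19}. The strongest that we know of is due to Chan \cite{Chan19}. It is exact for hypergraphical sources, but not for a certain five-terminal linear source. We know of no earlier extension of Tyagi's equality to all sources with $m\ge3$.

This paper gives one. For each message of a protocol, we credit a set of terminals only with what its best informed member knows about that message. Summing over the messages produces the entropy function of a hypergraphical source. Our main coding result is that many copies of any protocol can be carried out at the cost of omniscience for this hypergraphical source. Call an interactive common information \emph{balanced} if its hypergraphical source retains the full SK capacity, and let $\BCI(X_\cM)$ be the least rate of a balanced one. We prove that
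\[
R_\SK=\BCI(X_\cM)-\bI(X_\cM)
\]
for every finite source. Like Tyagi's formula and \eqref{eq:MK}, this is a multi-letter expression, and we do not claim that it is computable. Here and below, $R_\SK$ places no limit on the number of transmissions, as in \cite{MKS16}. In \cite{MK14} that number is first fixed and then sent to infinity. Under that convention our lower bound still holds for all sources, and we prove equality when a unique partition attains $\bI(X_\cM)$.

The method has several consequences. It gives the region of individual communication rates in multi-letter form. It shows that private randomization does not reduce $R_\SK$, as conjectured in \cite{MKS16} (see also \cite{CMKZ18,Chan17}). It shows that \eqref{eq:MK} is an equality for exchangeable sources, and for Markov trees with the same mutual information on every edge, such as stationary Markov chains. It also leads to a computable lower bound, with which we find three-terminal sources having $R_\SK=d+2$ for any $d\ge1$, while $R_\CI\le1$ and Chan's bound is at most $2$.

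Section~\ref{sec:prelim} contains the definitions, and Section~\ref{sec:main} proves the characterization. Symmetric sources and Markov trees are treated in Section~\ref{sec:tight}, and the computable bound in Section~\ref{sec:comp}. Section~\ref{sec:conc} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Let $\cM=\{1,\dots,m\}$ with $m\ge2$, and let $\cB$ be the family of its non-empty proper subsets. The source $X_\cM=(X_1,\dots,X_m)$ has a finite alphabet $\cX_\cM$. Terminal $i$ sees the component $X_i^n$ of $n$ i.i.d.\ copies. We write $X_A=(X_i:i\in A)$, and $\rho(A)=\sum_{i\in A}\rho_i$ for $\rho\in\mathbb R^m$. Logarithms are to base $2$.

A \emph{protocol} on $X_\cM^n$ is a sequence $\bL=(L_1,\dots,L_r)$ of finite-valued random variables, with fixed speakers $i_1,\dots,i_r\in\cM$, such that
\[
L_j-(X_{i_j}^n,L^{j-1})-X_\cM^n
\]
is a Markov chain for each $j$. Here $L^j=(L_1,\dots,L_j)$. If every $L_j$ is a function of $(X_{i_j}^n,L^{j-1})$, the protocol is an \emph{$r$-interactive communication}. The rate of a communication $\bF$ with support $\cF$ is $\frac1n\log|\cF|$. The rate of terminal $i$ is $\frac1n\log|\cF_{(i)}|$, where $\cF_{(i)}$ is the support of the tuple of its transmissions. For a sequence of communications indexed by $n$ we take the upper limits of these rates.

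\begin{definition}
A \emph{common randomness (CR)} obtained from $\bF$ is a sequence of functions $\bJ$ of $X_\cM^n$ for which there are estimates $J_i=J_i(X_i^n,\bF)$ with $\Pr\{J_1=\dots=J_m=\bJ\}\to1$. A CR $\bK$ with $I(\bK;\bF)\to0$ is a \emph{secret key}, and its rate is $\liminf\frac1nH(\bK)$.
\end{definition}

For a set function $h$ on $\cM$ and a partition $\cP$ of $\cM$ into at least two cells, put
\begin{gather*}
I_\cP(h)=\frac{\sum_{C\in\cP}h(C)-h(\cM)}{|\cP|-1},\qquad \bI(h)=\min_\cP I_\cP(h),\\
\cR(h)=\{\rho\in\mathbb R^m:\ \rho(B)\ge h(\cM)-h(B^c)\text{ for all }B\in\cB\}.
\end{gather*}
We use two known facts, valid whenever $h(A)=H(Y_A)$ is the entropy function of a finite source $Y_\cM$. First, by \cite{CN04} and \cite[Theorem~1.1]{CZ10},
\begin{equation}
\min_{\rho\in\cR(h)}\rho(\cM)=h(\cM)-\bI(h). \label{eq:LP}
\end{equation}
Second, among the partitions that attain $\bI(h)$ there is a unique finest one \cite[Theorem~5.2]{CAEKL15}.

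When $h(A)=H(X_A)$ we write $I_\cP(X_\cM)$ and $\bI(X_\cM)$, and denote the finest minimizer by $\cP^*$. When $h(A)=H(X_A^n|\bL)$ we write $I_\cP(X_\cM^n|\bL)$. The partition into singletons is $\cS$. The largest SK rate is $\bI(X_\cM)$, and it is attained with $m$ transmissions of total rate $R_\CO=H(X_\cM)-\bI(X_\cM)$ \cite{CN04}.

\begin{definition}
For $r\ge m$, $R_\SK^r$ is the infimum of the rates of $r$-interactive communications from which an SK of rate $\bI(X_\cM)$ can be obtained. The value $r=\infty$ means that the number of transmissions is finite but may depend on $n$. We write $R_\SK=R_\SK^\infty$.
\end{definition}

The quantity denoted by $R_\SK$ in \cite{MK14} is $\lim_{r\to\infty}R_\SK^r$, which is at least $R_\SK^\infty$.

\begin{definition}
An \emph{$r$-interactive common information ($\CI^r$)} is a pair $(\bJ,\bF)$, where $\bF$ is $r$-interactive and $\bJ$ is a CR obtained from $\bF$, such that $I_{\cP^*}(X_\cM^n|\bJ,\bF)=o(n)$. Its rate is $\limsup\frac1nH(\bJ,\bF)$, and $\CI^r(X_\cM)$ is the infimum of these rates. Its \emph{transcript} is the protocol $(\bF,J_1)$, in which terminal $1$ speaks last.
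\end{definition}

By Fano's inequality, replacing $(\bJ,\bF)$ by its transcript changes entropies by $o(n)$. We now come to the new notion.

\begin{definition}
For a protocol $\bL$ on $X_\cM^n$, let $c_j(k)=I(L_j;X_k^n|L^{j-1})$. The \emph{profile} of $\bL$ is the set function
\[
h_\bL(A)=\sum_{j=1}^r\max_{k\in A}c_j(k),\qquad h_\bL(\emptyset)=0.
\]
\end{definition}

Profiles add when protocols are run one after another on independent blocks of the source. Recall that a \emph{hypergraphical source} consists of independent variables, each seen by a set of terminals called a hyperedge. The weight of a hyperedge is the entropy of its variable. The entropy of a set $A$ of terminals is then the total weight of the hyperedges that meet $A$.

\begin{proposition}\label{prop:profile}
Let $\bL$ be a protocol on $X_\cM^n$.
\begin{itemize}
\item[(a)] $h_\bL$ is the entropy function of a hypergraphical source.
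\item[(b)] For non-empty $A$, the difference $\sigma_\bL(A)=I(\bL;X_A^n)-h_\bL(A)$ equals $\sum_j\min_{k\in A}I(L_j;X_A^n|X_k^n,L^{j-1})$. It is non-negative, and it vanishes if $|A|=1$ or $A=\cM$.
\item[(c)] For every partition $\cP$,
\[
I_\cP(h_\bL)=nI_\cP(X_\cM)-I_\cP(X_\cM^n|\bL)-\frac1{|\cP|-1}\sum_{C\in\cP}\sigma_\bL(C).
\]
In particular, $\bI(h_\bL)\le n\bI(X_\cM)-I_{\cP^*}(X_\cM^n|\bL)$.
\end{itemize}
\end{proposition}
\begin{IEEEproof}
The Markov condition gives $c_j(i_j)=I(L_j;X_\cM^n|L^{j-1})\ge c_j(k)$ for all $k$. For each $j$, list the terminals as $k_1=i_j,k_2,\dots,k_m$ in non-increasing order of $c_j$. For $1\le s\le m$, create
\begin{equation}
\text{the hyperedge }\{k_1,\dots,k_s\}\text{ with weight }c_j(k_s)-c_j(k_{s+1}), \label{eq:edges}
\end{equation}
where $c_j(k_{m+1})=0$. Those that meet $A$ have total weight $\max_{k\in A}c_j(k)$, which proves (a). Part (b) follows from the chain rule and the Markov condition. For (c), substitute $h_\bL(A)=nH(X_A)-H(X_A^n|\bL)-\sigma_\bL(A)$ in the definition of $I_\cP$.
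\end{IEEEproof}

\begin{definition}
A $\CI^r$ with transcript $\bL$ is \emph{balanced} if $\frac1n\bI(h_\bL)\to\bI(X_\cM)$. The infimum of the rates of balanced $\CI^r$s is $\BCI^r(X_\cM)$.\footnote{In \cite{MK14}, a $\CI^r$ is defined through an optimal fractional partition $\lambda^*$. We use the one given by $\cP^*$, as in \cite{MCKZ16}. A balanced $\CI^r$ is a $\CI^r$ for every other choice as well. Indeed, if $\rho$ attains \eqref{eq:LP} for $h_\bL$, then $\rho(\cM)=\sum_B\lambda_B^*\rho(B)\ge\sum_B\lambda_B^*H(\bL|X_{B^c}^n)$. By \cite[Lemma~3]{MK14}, the conditional information defined there is thus at most $n\bI(X_\cM)-\bI(h_\bL)$.}
\end{definition}

For $\CI$ and $\BCI$, too, we omit the superscript when $r=\infty$. All three of $R_\SK^r$, $\CI^r(X_\cM)$ and $\BCI^r(X_\cM)$ are non-increasing in $r$.

\section{Exact Characterization of $R_\SK$}\label{sec:main}

Our main result strengthens the lower bound $\CI^r(X_\cM)-\bI(X_\cM)$ of \cite[Theorem~2]{MK14} and supplies a matching upper bound.

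\begin{theorem}\label{th:main}
For every finite source and all $m\le r\le\infty$,
\begin{equation}
R_\SK^r\ge\BCI^r(X_\cM)-\bI(X_\cM)\ge\CI^r(X_\cM)-\bI(X_\cM). \label{eq:lower}
\end{equation}
When the number of transmissions is unrestricted,
\begin{equation}
R_\SK=\BCI(X_\cM)-\bI(X_\cM). \label{eq:exact}
\end{equation}
If $\cP^*$ is the only partition that attains $\bI(X_\cM)$, then also\footnote{If every alphabet has at least two letters, this assumption holds for almost every source. The $I_\cP(X_\cM)$ are analytic functions of a positive pmf, and they are distinct: if two partitions differ on a pair of terminals, a source in which only that pair is dependent separates them.}
\begin{equation}
\lim_{r\to\infty}R_\SK^r=\lim_{r\to\infty}\BCI^r(X_\cM)-\bI(X_\cM). \label{eq:limit}
\end{equation}
\end{theorem}

The proof uses three lemmas. We state the first for \emph{randomized schemes}. In these, terminal $i$ also holds a variable $\Theta_i$, on which its transmissions and its estimate may depend. The $\Theta_i$ are independent of each other and of the source. The key and its estimates are required to lie in a set of size $2^{O(n)}$, which is automatic without randomization.

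\begin{lemma}\label{lem:conv}
Consider a randomized scheme with communication $\bF$, in which all the estimates $K_i$ equal $\bK$ with probability tending to $1$. Then $\bL=(\bF,K_1)$ is a protocol, and there is a $\rho\in\cR(h_\bL)$ with
\begin{gather*}
\rho_i\le\log|\cF_{(i)}|+o(n),\qquad \rho(\cM)\le\log|\cF|+o(n),\\
h_\bL(\cM)-\rho(\cM)=H(\bK|\bF)+o(n).
\end{gather*}
\end{lemma}
\begin{IEEEproof}
Let $\bF=(F_1,\dots,F_r)$. Each event $\{F^j=f^j\}$ is a product set in the pairs $(X_i^n,\Theta_i)$. Hence, given $(X_\cM^n,F^j)$, the $\Theta_i$ are independent, and the law of $\Theta_i$ depends only on $(X_i^n,F^j)$. It follows that $\bL$ is a protocol. It also follows that $K_k$ and $K_l$ are independent given $(X_k^n,\bF)$ when $l\ne k$. By Fano's inequality,
\[
H(K_k|X_k^n,\bF)\le H(K_k|K_l)=o(n).
\]
Therefore $H(K_1|X_k^n,\bF)=o(n)$, and $c_{r+1}(k)=H(\bK|\bF)+o(n)$ for every $k$.

Put $\eta=c_{r+1}(1)-\min_kc_{r+1}(k)=o(n)$ and $\rho_i=\eta+\sum_{j\le r:\,i_j=i}c_j(i)$. For $B\in\cB$,
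\[
h_\bL(\cM)-h_\bL(B^c)=\sum_{j=1}^{r+1}\Big[c_j(i_j)-\max_{k\notin B}c_j(k)\Big].
\]
A term with $j\le r$ is zero if $i_j\notin B$, and is at most $c_j(i_j)$ otherwise. The last term is at most $\eta$. So $\rho\in\cR(h_\bL)$. The two upper bounds follow from $c_j(i_j)\le H(F_j|F^{j-1})$ and the chain rule. Finally, $h_\bL(\cM)-\rho(\cM)=c_{r+1}(1)-m\eta$.
\end{IEEEproof}

The second lemma trades private randomness for public randomness, in the manner of \cite{BG14}, and then fixes the latter. It uses the strong functional representation lemma \cite[Theorem~1 and (2)]{LE18}: given finite-valued $(X,Y,U)$, one can represent $Y$ as a function of $(X,U,S)$, with $S$ independent of $(X,U)$, so that
\[
H(Y|U,S)\le I(X;Y|U)+\log(I(X;Y|U)+1)+4.
\]

\begin{lemma}\label{lem:derand}
For every protocol $\bL$ on $X_\cM^n$ and every $\epsilon>0$, there are an integer $N'$ and an interactive communication $\bL'$ on $X_\cM^{nN'}$ such that $|h_{\bL'}(A)/N'-h_\bL(A)|\le\epsilon$ for all $A$.
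\end{lemma}
\begin{IEEEproof}
Let $(\bar X_\cM,\bar\bL)$ consist of $N$ independent copies of $(X_\cM^n,\bL)$. Represent each $\bar L_j$ as a function of $(\bar X_{i_j},\bar L^{j-1},S_j)$ as above, with $S_1,\dots,S_r$ independent of each other and of the source. By the Markov condition, this reproduces the joint law. Let $S=(S_1,\dots,S_r)$. Summing over the first $j$ transmissions gives
\[
I(\bar L^j,S;\bar X_\cM)=H(\bar L^j|S)\le I(\bar L^j;\bar X_\cM)+O(\log N).
\]
Thus $I(S;\bar X_k|\bar L^j)\le I(S;\bar X_\cM|\bar L^j)=O(\log N)$, and so
\[
I(\bar L^j;\bar X_k|S)=I(\bar L^j,S;\bar X_k)=NI(L^j;X_k^n)+O(\log N).
\]
Taking differences in $j$, we get $I(\bar L_j;\bar X_k|\bar L^{j-1},S)=Nc_j(k)+O(\log N)$.

Each value of $S$ defines an interactive communication. Draw $T$ independent values, and run the corresponding communications in parallel on $T$ disjoint blocks, merging their $j$th transmissions into one. The numbers $c_j(k)$ add over the blocks. For $N$ and then $T$ large, the law of large numbers gives a draw for which all these sums, divided by $N'=NT$, are within $\epsilon/r$ of the $c_j(k)$ of $\bL$.
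\end{IEEEproof}

The third lemma is the coding theorem. It combines three familiar devices: Slepian--Wolf binning \cite{SW73} in its incremental form \cite{FS02}, block pipelining as in relay coding \cite{CE79}, and coded exchange of packets \cite{CN04,RSS10}.

\begin{lemma}\label{lem:ach}
Let $\bL$ be a protocol on $X_\cM^n$, let $\rho\in\cR(h_\bL)$, and let $\delta>0$. An SK of rate at least $[h_\bL(\cM)-\rho(\cM)]/n-\delta$ can be obtained from an interactive communication in which each terminal $i$ has rate at most $\rho_i/n+\delta$.
\end{lemma}
\begin{IEEEproof}
In Lemma~\ref{lem:derand}, the vector $(N'(\rho_i+2\epsilon))_i$ lies in $\cR(h_{\bL'})$. We may therefore assume that $\bL$ is an interactive communication, so that $h_\bL(\cM)=H(\bL)$. Fix $\epsilon>0$ and an integer $T$. A \emph{batch} consists of $N$ independent copies of $X_\cM^n$, and bars denote the $N$ copies of a variable in a batch. We use $T$ batches and let $N\to\infty$.

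\emph{Step 1: packets.} Put
\[
d_j(k)=H(L_j|X_k^n,L^{j-1})=H(L_j|L^{j-1})-c_j(k),\qquad \ell_j(k)=\lceil N(d_j(k)+\epsilon)\rceil.
\]
Assign to each value of $\bar L_j$ an independent, uniformly random binary string of length $\max_k\ell_j(k)$. Every prefix is a random bin index. By the Slepian--Wolf argument, terminal $k$ can recover $\bar L_j$ from $\bar X_k$, $\bar L^{j-1}$ and the first $\ell_j(k)$ bits, with error probability tending to $0$.

With $k_1,\dots,k_m$ as in \eqref{eq:edges}, cut the string into $m-1$ consecutive, possibly empty, packets. The $s$th packet ends at position $\ell_j(k_{s+1})$, and we call $k_1,\dots,k_s$ its \emph{owners}. Number all the $q=r(m-1)$ packets of a batch in order of $j$ and then of $s$. Packet $p$ corresponds to one of the hyperedges \eqref{eq:edges} other than $\cM$. Denote this hyperedge by $e_p$ and its weight by $w_p$. The packet has at most $N(w_p+\epsilon)+1$ bits, and
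\begin{equation}
\sum_{p:\,e_p\subseteq B}w_p=h_\bL(\cM)-h_\bL(B^c)\le\rho(B),\qquad B\in\cB. \label{eq:inside}
\end{equation}
Barring a Slepian--Wolf error, each owner of a packet can compute it from its own observations and the earlier packets of the batch. Indeed, the packets of the first $j-1$ transmissions give it $\bar L^{j-1}$. After that it is either the speaker, or it holds a prefix long enough to decode $\bar L_j$. Likewise, all $q$ packets together give every terminal $\bar\bL$.

\emph{Step 2: pipelining.} There are $T+q-1$ stages. Stage $t$ delivers packet $p$ of batch $b$ to everyone, for all pairs with $b+p-1=t$. If no error has occurred earlier, each of these packets is known to its owners when the stage begins.

In each stage, terminal $i$ applies an independent, uniformly random hash function to the tuple of packets of that stage that it owns. It broadcasts the result, which has $\lceil N(\rho_i+(q+1)\epsilon)\rceil$ bits. Terminal $k$ then looks for values of all the packets of the stage that agree with those it owns and with all the hashes.

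Given an incorrect candidate, let $B$ be the set of terminals whose hash input under the candidate differs from the true one. Then $B\neq\emptyset$ and $k\notin B$, so $B\in\cB$. The candidate is correct on every packet that has an owner outside $B$. By \eqref{eq:inside}, there are at most $2^{N(\rho(B)+q\epsilon)+q}$ candidates with a given $B$. Each matches all the hashes with probability at most $2^{-N(\rho(B)+(q+1)\epsilon)}$. A union bound over $B$, $k$, the stages and the decodings of Step~1 shows that the total error probability tends to $0$. Fix bin assignments and hash functions for which this holds.

\emph{Step 3: the key.} The $NT$ copies of $\bL$ are now a CR. We apply the privacy amplification step from the proof of \cite[Theorem~1]{CN04}: if $Y^N$ is i.i.d.\ and finite-valued, and $\bF$ takes at most $2^{N\ell}$ values, then some function $\bK$ of $Y^N$ has $I(\bK;\bF)\to0$ and $H(\bK)\ge N(H(Y)-\ell-\epsilon)$ for large $N$. Take $Y$ to be $T$ copies of $\bL$. Up to terms that vanish with $\epsilon$, the rate of terminal $i$ is at most
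\[
\frac{T+q-1}{T}\cdot\frac{\rho_i}{n},
\]
and the key rate is at least $h_\bL(\cM)/n$ minus the sum of these quantities. It remains to take $T$ large and $\epsilon$ small. For blocklengths that are not multiples of $nT$, the remaining symbols are ignored.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
We prove the three assertions in turn, writing $\bI$ for $\bI(X_\cM)$.

\emph{Part I: the lower bound \eqref{eq:lower}.}
The second inequality holds by definition. For the first, let $\bK$ be an SK of rate $\bI$ obtained from an $r$-interactive $\bF$. Take $\bL$ and $\rho$ from Lemma~\ref{lem:conv}. By \eqref{eq:LP} and Proposition~\ref{prop:profile}(c),
\[
n\bI-o(n)\le h_\bL(\cM)-\rho(\cM)\le\bI(h_\bL)\le n\bI-I_{\cP^*}(X_\cM^n|\bL).
\]
Hence $(\bK,\bF)$ is a balanced $\CI^r$. The same inequalities give
\[
H(\bL)=h_\bL(\cM)\le\rho(\cM)+n\bI\le\log|\cF|+n\bI+o(n).
\]
So $\BCI^r(X_\cM)\le R_\SK^r+\bI$.

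\emph{Part II: the upper bound in \eqref{eq:exact}.}
Consider any sequence of protocols $\bL$, with blocklengths $n$, such that
\begin{equation}
\tfrac1n\bI(h_\bL)\to\bI\qquad\text{and}\qquad\limsup\tfrac1nh_\bL(\cM)\le R. \label{eq:good}
\end{equation}
Apply Lemma~\ref{lem:ach} to each of them, with $\rho$ attaining \eqref{eq:LP} and with $\delta\to0$. The key rates tend to $\bI$, and the upper limit of the communication rates is at most $R-\bI$. Moving through these schemes slowly enough as the blocklength grows, we obtain
\begin{equation}
R_\SK\le R-\bI. \label{eq:upper}
\end{equation}
The transcripts of a balanced CI of rate $R$ satisfy \eqref{eq:good}, so \eqref{eq:exact} follows.

\emph{Part III: the upper bound in \eqref{eq:limit}.}
Suppose that \eqref{eq:good} holds for interactive communications with a fixed number of transmissions, so that $q$ is fixed. Fix $T\ge q$. The scheme of Lemma~\ref{lem:ach} has $m(T+q-1)$ transmissions. It loses key rate only in the $2(q-1)$ \emph{incomplete} stages, which contain fewer than $q$ packets. We remove this loss by mixing fresh source symbols into those stages.

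Since $\cP^*$ is the only minimizer, there is an integer $\beta\ge1$ with $\beta[I_\cP(X_\cM)-\bI]\ge H(X_\cM)$ for all $\cP\ne\cP^*$. For an incomplete stage $t$, let $h_t$ be the entropy function of the hyperedges whose packets occur in it, and put
\[
g_t(A)=h_t(A)+\beta nH(X_A).
\]
As $0\le I_\cP(h_t)\le h_t(\cM)\le nH(X_\cM)$, the partition $\cP^*$ attains $\bI(g_t)$. By \eqref{eq:LP}, some $\rho^t\in\cR(g_t)$ has
\[
\rho^t(\cM)=h_t(\cM)-I_{\cP^*}(h_t)+\beta nR_\CO.
\]

Assign $\beta nN$ fresh source symbols to stage $t$. Each terminal appends its component of them to its hash input, and uses $\rho^t_i$ in place of $\rho_i$. The decoders search over the packets and over jointly typical values of the fresh symbols. Define $B$ as in Step~2. With a small enough typicality parameter, the fresh symbols multiply the number of candidates by at most $2^{N(\beta nH(X_B|X_{B^c})+\epsilon/2)}$. Since $\rho^t\in\cR(g_t)$, the union bound still tends to $0$, and the fresh symbols become part of the CR.

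Each index $p$ occurs in exactly $q-1$ incomplete stages. The map $h\mapsto h(\cM)-I_{\cP^*}(h)$ is linear, and the hyperedge $\cM$ contributes nothing to it. Summing over the incomplete stages thus gives
\[
\sum_t[h_t(\cM)-I_{\cP^*}(h_t)]=(q-1)[h_\bL(\cM)-I_{\cP^*}(h_\bL)]\le(q-1)[h_\bL(\cM)-\bI(h_\bL)].
\]
In the $T-q+1$ complete stages we use a $\rho$ attaining \eqref{eq:LP}. Let $D=2(q-1)\beta$. The scheme uses $Nn(T+D)$ symbols, and the CR has entropy $N[Th_\bL(\cM)+DnH(X_\cM)]$. By Step~3, we can therefore approach the communication rate and key rate
\[
\frac{T[h_\bL(\cM)-\bI(h_\bL)]/n+DR_\CO}{T+D}\qquad\text{and}\qquad\frac{T\,\bI(h_\bL)/n+D\,\bI}{T+D}.
\]
By \eqref{eq:good} the key rate tends to $\bI$, while the number of transmissions stays fixed. Hence
\[
R_\SK^{m(T+q-1)}\le\frac{T(R-\bI)+DR_\CO}{T+D}.
\]
Letting $T\to\infty$ gives $\lim_rR_\SK^r\le R-\bI$. This applies to the transcripts of any balanced $\CI^r$ with $r$ finite, and together with \eqref{eq:lower} it proves \eqref{eq:limit}.
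\end{IEEEproof}

For $m=2$, every CI is balanced by Proposition~\ref{prop:profile}, and we recover Tyagi's formula. The lemmas also describe the region of individual rates, which was proposed as a goal in \cite[Section~V]{MK14}.

\begin{theorem}\label{th:region}
Let the number of transmissions be unrestricted. An SK of rate at least $\kappa\ge0$ can be obtained with terminal rates at most $R_1,\dots,R_m$ if and only if $(\kappa,R_1,\dots,R_m)$ lies in the closure of the set of tuples satisfying
\[
n\kappa\le h_\bL(\cM)-\rho(\cM),\qquad nR_i\ge\rho_i\quad(i\in\cM)
\]
for some $n$, some protocol $\bL$ on $X_\cM^n$ and some $\rho\in\cR(h_\bL)$. Neither this region nor $R_\SK$ changes if randomized schemes are allowed and secrecy is weakened to $I(\bK;\bF)=o(n)$.
\end{theorem}
\begin{IEEEproof}
Lemma~\ref{lem:conv} gives necessity for randomized schemes with weak secrecy, since then $H(\bK|\bF)=H(\bK)-o(n)$. Lemma~\ref{lem:ach}, with the limiting argument of Part~II, gives sufficiency without randomization and with $I(\bK;\bF)\to0$. For $R_\SK$, argue in the same way with the bound $\rho(\cM)\le\log|\cF|+o(n)$.
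\end{IEEEproof}

\section{The Communication Complexity of Symmetric Sources and Markov Trees}\label{sec:tight}

We now give two classes of sources for which balance costs nothing, so that both inequalities in \eqref{eq:MK} are equalities.

A source is \emph{invariant} under a group $G$ of permutations of $\cM$ if, for each $\pi\in G$, the tuple $(X_{\pi(1)},\dots,X_{\pi(m)})$ has the law of $X_\cM$ up to relabelling of the individual alphabets. The group is \emph{primitive} if it preserves no partition other than $\cS$ and $\{\cM\}$. Exchangeable sources are invariant under a primitive group. So are the complete graph PIN model studied in \cite{MK14} and, when $m$ is prime, all cyclically symmetric sources.

\begin{theorem}\label{th:sym}
If the source is invariant under a primitive group, then
\[
R_\SK=\CI(X_\cM)-\bI(X_\cM).
\]
If, in addition, only one partition attains $\bI(X_\cM)$, then $\lim_rR_\SK^r=\lim_r\CI^r(X_\cM)-\bI(X_\cM)$.
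\end{theorem}
\begin{IEEEproof}
The finest minimizing partition of a $G$-invariant entropy function is unique, and hence preserved by $G$. It has at least two cells, so it is $\cS$. In particular $\cP^*=\cS$.

Let $\bL$ be the transcript of a CI of rate $R$. By Proposition~\ref{prop:profile}, $I_\cS(h_\bL)=n\bI(X_\cM)-o(n)$. For each $\pi\in G$, run $\bL$ on a new block, with terminal $\pi(i)$ playing the part of terminal $i$. The combined protocol has blocklength $|G|n$ and profile
\[
h(A)=\sum_{\pi\in G}h_\bL(\pi^{-1}A).
\]
This is a $G$-invariant entropy function, so $\bI(h)=I_\cS(h)=|G|\,I_\cS(h_\bL)$. Also $h(\cM)=|G|\,H(\bL)$. Thus \eqref{eq:good} holds, and the first claim follows from \eqref{eq:upper} and \eqref{eq:lower}. The construction multiplies the number of transmissions by the constant $|G|$, so Part~III gives the second claim.
\end{IEEEproof}

A source is \emph{Markov on a tree} with vertex set $\cM$ if its pmf $P$ is a product of non-negative functions $\psi_{uv}(x_u,x_v)$, one for each edge $uv$. It was remarked in \cite{MKS16} that evaluating \eqref{eq:MK} appears difficult even for Markov chains. The next result covers every stationary Markov chain $X_1-\dots-X_m$.

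\begin{theorem}\label{th:tree}
Let the source be Markov on a tree, with $I(X_u;X_v)$ the same for all edges $uv$. Then
\[
R_\SK=\CI(X_\cM)-\bI(X_\cM)\qquad\text{and}\qquad\CI(X_\cM)=\inf_\bU I(\bU;X_\cM).
\]
The infimum is over protocols $\bU$ on one source symbol, with any finite number of transmissions, such that $X_1,\dots,X_m$ are independent given $\bU$.
\end{theorem}

Call a pmf of the form $P(x_\cM)\prod_if_i(x_i)$, with $f_i\ge0$, a \emph{tilt}. The conditional law of $X_\cM$ given a value of a protocol is a tilt, and tilts are Markov on the same tree. Let $A$ and $A^c$ be the two colour classes of the tree. Under any tilt, the variables in either class are independent given those in the other. We need the following lemma, whose proof is at the end of the section.

\begin{lemma}\label{lem:finish}
For every $\epsilon>0$ there is a $\delta>0$ with the following property. If $X_\cM$ is distributed as a tilt with $I(X_A;X_{A^c})\le\delta$, then there is an interactive communication of entropy at most $\epsilon$, with speakers $1,\dots,m,1,\dots,m$, given which $X_1,\dots,X_m$ are independent.
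\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{th:tree}]
Let $\gamma$ be the common mutual information, and let $\Gamma$ be the infimum. The SK capacity of a Markov tree is the least mutual information on an edge \cite{CN04}, so $\bI(X_\cM)=\gamma$. Also $\sum_iH(X_i)-H(X_\cM)=\sum_{uv}I(X_u;X_v)=(m-1)\gamma$, so $\cP^*=\cS$. By \eqref{eq:lower}, it suffices to prove the following two inequalities.

\emph{Part I: $R_\SK\le\Gamma-\gamma$.}
Take any $\bU$ in the infimum, an edge $uv$ and a transmission $j$. Say that the speaker lies on the side of $u$ when the edge is removed. Given $U^{j-1}$, we have the Markov chain $U_j-X_u-X_v$. Hence
\[
I(X_u;X_v|U^{j-1})-I(X_u;X_v|U^j)=c_j(v)=\min\{c_j(u),c_j(v)\}.
\]
Summing over $j$ shows that the hyperedges \eqref{eq:edges} containing both $u$ and $v$ have total weight $\gamma$.

Given a partition $\cP$, choose $|\cP|-1$ edges of the tree that form a spanning tree on the cells. A hyperedge containing $s$ of these edges meets at least $s+1$ cells. If $w_e$ is the weight of hyperedge $e$ and $\nu_e$ is the number of cells it meets, then
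\[
(|\cP|-1)I_\cP(h_\bU)=\sum_ew_e(\nu_e-1)\ge(|\cP|-1)\gamma.
\]
With Proposition~\ref{prop:profile}(c), this gives $\bI(h_\bU)=\gamma$. Now \eqref{eq:upper}, applied to the constant sequence $\bU$, gives $R_\SK\le I(\bU;X_\cM)-\gamma$.

\emph{Part II: $\Gamma\le\CI(X_\cM)$.}
We apply the two-terminal conditioning of \cite{Kaspi85,Tyagi13} to the colour classes. Let $\bL$ be the transcript of a CI. Since $\cP^*=\cS$, we have $\delta_n=\frac1nI(X_A^n;X_{A^c}^n|\bL)\to0$. Let $S_t$ consist of the symbols of $A$ before time $t$ and the symbols of $A^c$ after time $t$. Let $\tau$ be an independent uniform time index. Put $\bU=((\tau,S_\tau),\bL)$, and identify $X_\cM$ with the symbol at time $\tau$.

The pair $(\tau,S_\tau)$ is independent of $X_\cM$. Given this pair, the remaining observations of the $m$ terminals are independent of each other and of $X_\cM$. They act as the variables $\Theta_i$ in Lemma~\ref{lem:conv}, so $\bU$ is a protocol on $X_\cM$. By the chain rule,
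\begin{align*}
n\delta_n&=\sum_tI(X_{A,t};X_{A^c}^n|X_A^{t-1},\bL)\ge nI(X_A;X_{A^c}|\bU),\\
H(X_\cM^n|\bL)&=H(X_A^n|X_{A^c}^n,\bL)+H(X_{A^c}^n|X_A^n,\bL)+n\delta_n\\
&\le n[H(X_A|X_{A^c},\bU)+H(X_{A^c}|X_A,\bU)+\delta_n]\\
&\le n[H(X_\cM|\bU)+\delta_n].
\end{align*}
Here $X_A^n$ is expanded forwards in time and $X_{A^c}^n$ backwards. Thus $I(\bU;X_\cM)\le\frac1nH(\bL)+\delta_n$.

Fix $\epsilon$, and take $\delta$ from Lemma~\ref{lem:finish}. After a value $u$ with $I(X_A;X_{A^c}|\bU=u)\le\delta$, continue with the communication of that lemma. After any other value, let all terminals reveal their symbols. The second case has probability at most $\delta_n/\delta$. The extended protocol is admissible in the infimum, so
\[
\Gamma\le\tfrac1nH(\bL)+\delta_n+\epsilon+(\delta_n/\delta)\log|\cX_\cM|.
\]
Let $n\to\infty$ and then $\epsilon\to0$.
\end{IEEEproof}

The remaining argument resembles the completion of small-error protocols to zero-error ones in \cite{BGPW13}.

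\begin{IEEEproof}[Proof of Lemma~\ref{lem:finish}]
Suppose that the conclusion fails for some $\epsilon$ and for tilts $Q_1,Q_2,\dots$ along which $I(X_A;X_{A^c})\to0$. We may assume that $Q_l\to Q$. Under $Q$ the two colour classes are independent. By continuity, the variables in each class are also independent given the other class. So $Q$ is a product distribution, and its support is a box $E=\prod_iE_i$.

For large $l$, $Q_l$ is positive on $E$, and $\log Q_l-\log P$ is additive on $E$, that is, a sum of functions of single coordinates. The additive functions form a closed subspace that contains $\log Q$. Letting $l\to\infty$, we see that $\log P$ is additive on $E$. Therefore $Q_l$ conditioned on $E$ is a product distribution for all large $l$.

Let each terminal announce whether $X_i\in E_i$. If any answer is negative, let all terminals reveal their symbols. Given this communication, the $X_i$ are independent. It takes a bounded number of values, and one of them has probability $Q_l(E)\to1$. So its entropy tends to $0$, a contradiction.
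\end{IEEEproof}

\section{A Computable Lower Bound on $R_\SK$}\label{sec:comp}

A CI only has to make the cells of $\cP^*$ independent. A balanced CI must, in addition, preserve conditional independence \emph{inside} the cells. We exploit this by conditioning on a variable that makes the members of a cell independent, a device familiar from information complexity \cite{BJKS04}.

\begin{theorem}\label{th:comp}
For each $C\in\cP^*$, let $Z_C$ be the finite-valued output of a channel with input $X_C$, such that the $X_k$, $k\in C$, are independent given $Z_C$. Let the channels act independently, and put $Z=(Z_C:C\in\cP^*)$. Then
\begin{equation}
R_\SK\ge\min_VI(V;Z)+\min_WI(W;X_\cM|Z)-\bI(X_\cM), \label{eq:comp}
\end{equation}
where the minima are over finite-valued $V$ and $W$ such that
\begin{itemize}
\item[(a)] the $Z_C$ are independent given $V$, and $I(V;Z_C)\ge\bI(X_\cM)$ whenever $|C|\ge2$;
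\item[(b)] $X_1,\dots,X_m$ are independent given $(W,Z)$.
\end{itemize}
\end{theorem}

By the support lemma \cite{CK11}, $|\mathcal Z|+m$ values suffice for $V$, where $\mathcal Z$ is the alphabet of $Z$, and $|\cX_\cM|+1$ values suffice for $W$. So \eqref{eq:comp} is a finite-dimensional optimization for each choice of $Z$. The choice $Z_C=X_C$ implies the Wyner common information bound of \cite{CMKZ18}.

\begin{IEEEproof}
Write $\Delta((Y_a)_a|S)=\sum_aH(Y_a|S)-H((Y_a)_a|S)$, which is non-negative and vanishes exactly under conditional independence. Let $\bL$ be the transcript of a balanced CI, and generate $Z^n$ memorylessly from $X_\cM^n$. By Proposition~\ref{prop:profile}(c),
\begin{equation}
\Delta((X_C^n)_{C\in\cP^*}|\bL)=o(n),\qquad\sigma_\bL(C)=o(n)\quad(C\in\cP^*). \label{eq:small}
\end{equation}

Fix a cell $C$. Its members are independent given $Z_C^n$, so
\begin{equation}
\Delta((X_k^n)_{k\in C}|Z_C^n,\bL)=I(\bL;X_C^n|Z_C^n)-\sum_{k\in C}I(\bL;X_k^n|Z_C^n). \label{eq:cell}
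\end{equation}
Expand the right side over the transmissions. For every $k\in C$, the $j$th term is at most
\[
I(L_j;X_C^n|X_k^n,Z_C^n,L^{j-1})\le I(L_j;X_C^n,Z_C^n|X_k^n,L^{j-1})=I(L_j;X_C^n|X_k^n,L^{j-1}),
\]
because $Z_C^n-X_C^n-\bL$ is a Markov chain. Hence \eqref{eq:cell} is at most $\sigma_\bL(C)=o(n)$.

Since the channels act independently,
\[
\Delta((X_C^n)_C|\bL)=\Delta((Z_C^n)_C|\bL)+\Big[\sum_CH(X_C^n|Z_C^n,\bL)-H(X_\cM^n|Z^n,\bL)\Big].
\]
Both terms on the right are non-negative, so both are $o(n)$. Combining the second with our bound on \eqref{eq:cell} and with $H(X_k^n|Z^n,\bL)\le H(X_k^n|Z_C^n,\bL)$, we obtain
\begin{equation}
\Delta((Z_C^n)_C|\bL)=o(n),\qquad\Delta((X_i^n)_{i\in\cM}|Z^n,\bL)=o(n). \label{eq:indep}
\end{equation}

Next let $|C|\ge2$, and form $\cP'$ from $\cP^*$ by splitting $C$ into singletons. By balance, $I_{\cP'}(h_\bL)\ge n\bI(X_\cM)-o(n)$, while $I_{\cP^*}(h_\bL)\le n\bI(X_\cM)$. With \eqref{eq:small}, this gives
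\[
\sum_{k\in C}I(\bL;X_k^n)-I(\bL;X_C^n)\ge(|C|-1)\,n\bI(X_\cM)-o(n).
\]
Now $I(\bL;X_k^n)\le I(\bL;Z_C^n)+I(\bL;X_k^n|Z_C^n)$, with equality if $k$ is replaced by $C$. Since \eqref{eq:cell} is non-negative, the left side above is at most $(|C|-1)I(\bL;Z_C^n)$. Therefore
\begin{equation}
I(\bL;Z_C^n)\ge n\bI(X_\cM)-o(n). \label{eq:keyinZ}
\end{equation}

Let $\tau$ be an independent uniform time index, and identify $(X_\cM,Z)$ with the symbols at time $\tau$. Put
\[
V=(\tau,\bL,Z^{\tau-1}),\qquad W=(\tau,\bL,X_\cM^{\tau-1},(Z_t)_{t\ne\tau}).
\]
The chain rule gives $nH(Z|V)=H(Z^n|\bL)$ and $nH(X_\cM|W,Z)=H(X_\cM^n|Z^n,\bL)$. Hence
\[
\tfrac1nH(\bL)=I(V;Z)+I(W;X_\cM|Z).
\]
It also gives $nH(Z_C|V)\le H(Z_C^n|\bL)$ and $nH(X_i|W,Z)\le H(X_i^n|Z^n,\bL)$. By \eqref{eq:indep} and \eqref{eq:keyinZ}, conditions (a) and (b) hold up to $o(1)$, with independence measured by $\Delta$. Reduce the alphabets of $V$ and $W$ separately by the support lemma, preserving these quantities, and pass to a convergent subsequence. This shows that the sum of the two minima is at most $\BCI(X_\cM)$. Theorem~\ref{th:main} completes the proof.
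\end{IEEEproof}

For comparison, Chan's bound \cite[Corollary~1]{Chan19} is the least value of $I(Y;X_\cM)-\bI(X_\cM)$ over random variables $Y$ for which some $\rho$ satisfies
\[
\rho(B)\ge I(Y;X_B|X_{B^c})\quad(B\in\cB),\qquad I(Y;X_\cM)-\rho(\cM)\ge\bI(X_\cM).
\]
We do not claim that \eqref{eq:comp} is always the larger of the two. It can, however, be larger by any factor.

\begin{example}\normalfont
Let $d\ge1$. Let $a,b\in\mathbb F_2^d$, $a_0,b_0\in\mathbb F_2$ and $s=(s_1,s_2)\in\mathbb F_2^2$ be independent and uniform, and put
\[
X_1=(a,a_0,s),\qquad X_2=(b,b_0,s),\qquad X_3=\langle a,b\rangle+a_0+b_0.
\]
Then $I_\cP(X_\cM)$ is $1$ for $\{\{1,2\},\{3\}\}$, is $3/2$ for $\cS$, and is $3$ for the other two partitions. So $\bI(X_\cM)=1$.

Broadcasting $X_3^n$ gives a CI, so $R_\CI\le1$ and $\CI(X_\cM)-\bI(X_\cM)=0$. The choice $Y=(s,X_3)$, $\rho=(1,1,0)$ shows that Chan's bound is at most $2$.

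In Theorem~\ref{th:comp}, take $Z_{\{1,2\}}=s$ and $Z_{\{3\}}$ constant. The first minimum is at least $1$. Given a value of $(W,Z)$, the bit $X_3$ is both a function of $(X_1,X_2)$ and independent of it, so it is constant. Moreover, the conditional support of $((a,a_0),(b,b_0))$ is a box $E_1\times E_2$. It follows that $a$ determines $a_0$ on $E_1$, and $b$ determines $b_0$ on $E_2$. Adding the values of $X_3$ at four corners gives $\langle a+a',b+b'\rangle=0$ for all $a,a'$ occurring in $E_1$ and $b,b'$ occurring in $E_2$. The differences thus span orthogonal subspaces, and $|E_1||E_2|\le2^d$. Hence $I(W;X_\cM|Z)\ge(2d+2)-d$, and \eqref{eq:comp} gives $R_\SK\ge d+2$.

Conversely, let terminal $1$ send $a$ and $a_0+s_1$, and let terminal $2$ reply with $\langle a,b\rangle+b_0$. Terminal $3$ recovers $s_1$, which is independent of the messages. Thus $R_\SK=d+2$.
\end{example}

\begin{example}\normalfont
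Let $u_1,\dots,u_4$ be independent uniform bits. Put $X_i=u_i$ for $i\le3$, $X_4=(u_1,u_2,u_4)$ and $X_5=(u_1,u_2,u_3+u_4)$. It is known that $\bI(X_\cM)=1$ and $R_\SK=3$ \cite{CMKZ18}, and Chan \cite[Section~V]{Chan19} singled out this source because his general bound is at most $2$. Here $\cP^*=\{\{1\},\{2\},\{3\},\{4,5\}\}$. Take $Z_{\{1\}}=u_1$, $Z_{\{2\}}=u_2$, $Z_{\{4,5\}}=(u_1,u_2)$ and $Z_{\{3\}}$ constant. Each $Z_C$ is a function of the others, so $V$ determines $Z$. Each $X_i$ is a function of the others, so $(W,Z)$ determines $X_\cM$. Thus \eqref{eq:comp} gives the exact value $2+2-1=3$.
\end{example}

\section{Concluding Remarks}\label{sec:conc}

With an unrestricted number of transmissions, the gap between $R_\SK$ and the bound of Mukherjee and Kashyap is exactly $\BCI(X_\cM)-\CI(X_\cM)$. We do not know whether \eqref{eq:limit} remains true when several partitions attain the capacity. The obstacle is the key rate lost while the pipeline fills and drains. For this reason Theorem~\ref{th:tree} is stated only for unrestricted transmissions.

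The characterization is multi-letter in general. Even the one-symbol expression in Theorem~\ref{th:tree} has no bound on the number of transmissions. It would be useful to have such a bound for a given accuracy, and to have a one-symbol expression for Markov trees whose edges carry different mutual informations. Models with helpers or silent terminals are not covered here.

\end{document}
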